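# A Square-Root Law for Whole-Brain Representational Similarity Analysis with Strongly Correlated Voxels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whole-brain *Representational Similarity Analysis* (RSA) looks for similarity structure in arbitrary sets of voxels, using far fewer trials than voxels. We determine how many trials are needed to detect such structure when the voxels may be arbitrarily strongly correlated. We assume a signal of fixed rank and Gaussian noise that is independent across trials and Markov with respect to a known graph. No sparsity or eigenvalue condition is imposed. On square and cubic lattices with $p$ voxels, the threshold is of order $\sqrt p$ trials. Below it, no test has worst-case power above its level, however strong the signal. With $n\gg\sqrt{p\log p}$ trials, on any graph with $O(p)$ edges, one test attains the asymptotic minimax power of an oracle that knows the noise covariance. The main theorem holds for every graph. If the graph has $D$ vertices and edges in total, a squared Mahalanobis distance can be estimated from $m\gtrsim\sqrt{D\log^3D}$ noise samples with relative error $O(1/\sqrt m+\sqrt D/m)$. This rate is optimal on lattices. We also exhibit arbitrarily strong codes that are nearly invisible to every searchlight narrower than the lattice. The results are statistical, and we do not give a polynomial-time implementation.**

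## I. Introduction

A central hypothesis of cognitive neuroscience is that similarities among stimuli are encoded in the joint activity of many neural populations. RSA [1] examines this hypothesis by comparing a target similarity matrix with one computed from brain responses. Since noise is correlated across voxels, the responses are commonly compared in the Mahalanobis metric of the noise [2]–[4]. The usual estimate of this metric needs more trials than voxels, so the analysis is confined to small regions or *searchlights*.

Oswal, Cox, Lambon Ralph, Rogers and Nowak [5] argued that local analyses can overlook distributed networks. They proposed a whole-brain method, Network RSA, and singled out strongly correlated voxels as a main difficulty. Their theorems describe how their regularizer groups such voxels. This leaves a prior question open: *when can a distributed code among strongly correlated voxels be detected and measured at all?* In this paper we answer that question for Markov noise.

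The setting is as follows. Let $S$ be an $n\times n$ target similarity matrix of rank $r$, indexed by trials, and let the columns of $Y\in\mathbb R^{n\times r}$ be an orthonormal basis of its range. The responses of $p$ voxels are

$$X=YA+E, \tag{1}$$

where $A\in\mathbb R^{r\times p}$ is arbitrary and the rows of $E$ are independent $N(0,\Sigma)$ vectors. We are given a graph $G$ on the voxels, such as a surface mesh or a lattice. Our only assumption on $\Sigma\succ0$ is that $\Theta=\Sigma^{-1}$ satisfies $\Theta_{ij}=0$ whenever $i\ne j$ are not adjacent. The noise-normalized similarity matrix of the whole brain is

$$(YA)\,\Theta\,(YA)^T=Y\Gamma Y^T,\qquad \Gamma=A\Theta A^T .$$

The same matrix governs the regression used in Network RSA. If $y$ is centered with covariance $I/n$ and $x=A^Ty+e$, with independent noise $e$, then the best linear prediction of $y$ from $x$ has mean squared error $\operatorname{tr}(nI+\Gamma)^{-1}$.

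We wish to estimate $\Gamma$ and to test whether it is zero, uniformly over $\Theta$. Section III does both with about $\sqrt D$ trials, up to logarithms, where $D$ is the number of free parameters in $\Theta$. Section IV shows that the square root is necessary on lattices. Section V compares whole-brain and searchlight analyses.

## II. Measuring Similarity Encodings under Markov Noise

Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. Its dimension $D$ is $p$ plus the number of edges. We write $\Pi$ for the projection onto $\mathcal L$ in the Frobenius inner product, and set $L=\log(2D)$.

Complete $Y$ to an orthogonal matrix $[Y,Y_\perp]$. The data split into two independent parts,

$$Z=Y^TX,\qquad R=Y_\perp^TX .$$

The matrix $Z$ is a noisy copy of $A$, and $R$ consists of $m=n-r$ samples of pure noise. An oracle that knows $\Theta$ would use the unbiased estimate

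$$\widetilde\Gamma=Z\Theta Z^T-pI_r. \tag{2}$$

The problem is therefore to evaluate quadratic forms $z^T\Theta z$ using $R$.

Existing approaches need either many samples or control of the conditioning. Hotelling's statistic requires $m\ge p$. High-dimensional substitutes use the Euclidean metric [6] or assume bounded eigenvalues [7], [8]. Graphical models can be learned in total variation without such assumptions, but this takes order $D$ samples [9]. The graph itself can be learned from few samples without condition number bounds [10], [11]. However, accurate local regressions do not give accurate quadratic forms, because $z^T\Theta z$ can be arbitrarily small compared with $\sum_i\Theta_{ii}z_i^2$. For similar reasons it is not enough that the maximum likelihood estimate exists, which on planar graphs it does with four samples [12].

The closest condition-free method that we know is to triangulate $G$ and use the exact theory of decomposable models [13]. This needs more samples than the treewidth. The treewidth has order $\sqrt p$ for a square lattice, $p^{2/3}$ for a cubic lattice, and $p$ for a bounded-degree expander. Our bounds have order $\sqrt p$, up to logarithms, in all three cases.

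Our approach avoids plugging in an estimate of $\Theta$. We show that the law of the sufficient statistic changes little when it is translated, and we read off $z^T\Theta z$ from the effect of one translation.

## III. The Shift Estimator

We give proof sketches here and complete proofs in the Appendix. Throughout this section $\delta\in(0,1)$ is fixed, and $C$ denotes constants that depend only on $\delta$ and $r$. The error bounds hold in each of two regimes:

$$
\begin{aligned}
&\text{(a)}\quad m\ge C\sqrt{DL}, &&\varepsilon=\frac1{\sqrt m}+\frac{\sqrt{DL}}m;\\
&\text{(b)}\quad m\ge C\sqrt{DL^3}, &&\varepsilon=\frac1{\sqrt m}+\frac{\sqrt D}m .
\end{aligned}\tag{3}
$$

### A. Translating the sufficient statistic

The statistic $T=\Pi(R^TR)$ has a density $f_\Theta$ on $\mathcal L$ when $m\ge\sqrt{2D}$ (Lemma A.1). Put $h(w)=e^{\operatorname{tr}(w)/2}f_I(w)$, a function that depends only on $G$ and $m$. The Gaussian likelihood gives

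$$f_\Theta(w)=(\det\Theta)^{m/2}e^{-\langle\Theta,w\rangle/2}h(w).$$

Hence, for any symmetric $H$,

$$\Psi(H):=\frac{h(T-\Pi H)}{h(T)}=e^{-\langle\Theta,H\rangle/2}\,\frac{f_\Theta(T-\Pi H)}{f_\Theta(T)}. \tag{4}$$

The left side does not involve $\Theta$. If $T$ and $T+\Pi H$ are close in total variation (TV), the last ratio is near one, and $-2\log\Psi(H)$ estimates $\langle\Theta,H\rangle$. This is a finite-difference form of a classical identity for exponential families [14].

Because the estimator is already free of $\Theta$, we may use the true $\Theta$ when bounding the TV distance. In particular we may whiten the noise. This replaces $\mathcal L$ by $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$, about which we retain only its dimension. The following lemma puts any such space in a good position, and is the source of the square root.

**Lemma III.1** (Rescaling)**.** *Let $\mathcal M$ be a $D$-dimensional space of symmetric $p\times p$ matrices. Let $\tau\ge\sqrt{2D}$ and $\eta=\min\{1,\tau/(2D)\}$. There are a matrix $\Lambda$ with*

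$$\eta I\preceq\Lambda\preceq I,\qquad \operatorname{rank}(I-\Lambda)\le D/\tau,$$

*and a basis $M_1,\dots,M_D$ of $\mathcal M$, such that the matrices $N_a=M_a\Lambda^{1/2}$ are orthonormal and $\sum_aN_a^TN_a\preceq\tau I$.*

*Proof sketch.* We minimize a log-determinant over $\Lambda$. At most $D/\tau$ directions are shrunk, and the symmetry of the $M_a$ shows that shrinking by $\eta$ is always enough.

The variational argument is in the spirit of radial isotropic position [15]. A related square-root saving appears in learning matrix families from matrix-vector products [16].

**Lemma III.2** (Shift bound)**.** *Let $\mathcal M$ be as above with $D\ge p$, assume (3), and let $W$ be an $m\times p$ standard Gaussian matrix. One can choose $\tau$ in Lemma III.1 so that $(m\eta)^{-1}\le C\varepsilon^2$ and the vector $F=(\langle M_a,W^TW\rangle)_{a\le D}$ satisfies*

$$\mathrm{TV}(F,F+d)\le\delta+C\|d\|/\sqrt m\qquad\text{for all }d\in\mathbb R^D .$$

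*Proof sketch.* With probability $1-\delta$, multiplication by $W$ is bounded below on the span of the $N_a$. This yields a slowly varying vector field along which $F$ moves with velocity $d$. We then integrate by parts.

### B. Estimation and detection

Our main theorem says that each quadratic form in $\Theta$ can be estimated to small *relative* error, whatever the conditioning.

**Theorem III.1** (Mahalanobis distances)**.** *Let $G$ be any graph and assume (3). For every $z\in\mathbb R^p$ there is an estimator $\widehat q$, depending only on $R,G,z$ and $\delta$, such that for every positive definite $\Theta\in\mathcal L$,*

$$\mathbb P\big(|\widehat q-z^T\Theta z|\le C\varepsilon\,z^T\Theta z\big)\ge1-\delta .$$

*Proof sketch.* We use (4) with $H=tzz^T$. Lemma III.2 allows $t\,z^T\Theta z$ to be of order $1/\varepsilon$, and a search over a geometric grid finds such a $t$.

In RSA the patterns are themselves noisy. The quadratic forms in (2) have size about $p$, while detectable signals have size about $\sqrt p$. The next theorem gives the finer accuracy that this requires.

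**Theorem III.2** (Similarity matrix)**.** *Let $G$ be any graph and assume (1) and (3). There is an estimator $\widehat\Gamma$ such that, for every $A$ and every positive definite $\Theta\in\mathcal L$, with probability at least $1-\delta$,*

$$\|\widehat\Gamma-\widetilde\Gamma\|_F\le C\sqrt\varepsilon\,\big(\operatorname{tr}\Gamma+\sqrt D\big).$$

*Proof sketch.* Only the projection of $zz^T$ onto a $D$-dimensional space enters (4). For pure whitened noise this projection has norm of order at most $\sqrt D$.

It follows that ignorance of the covariance has no asymptotic cost in detection. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem III.3** (Oracle power)**.** *Fix $r$, $\alpha\in(0,1)$ and $s>0$. Consider graphs with $p\to\infty$ and $D=O(p)$, and suppose $n/\sqrt{p\log p}\to\infty$. There are tests of $A=0$ whose size tends to $\alpha$ uniformly in $\Theta$, and whose worst-case power over all $(A,\Theta)$ with $\operatorname{tr}\Gamma\ge s\sqrt{2rp}$ tends to $\Phi(s-z_\alpha)$. No tests of asymptotic level $\alpha$ have larger limiting worst-case power, even if $\Theta$ is known.*

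*Proof sketch.* By Theorem III.2, thresholding $\operatorname{tr}\widehat\Gamma$ is asymptotically equivalent to the oracle chi-squared test.

## IV. Whole-Brain RSA: Number of Trials

From now on a *lattice* is the nearest-neighbor graph on $\{1,\dots,\ell\}^2$ or $\{1,\dots,\ell\}^3$, with $\ell\ge2$. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ when $A=0$, for every positive definite $\Theta\in\mathcal L$. The following theorem locates the detection threshold with no logarithmic gap.

**Theorem IV.1** (Square-root law)**.**

1. *For any graph and any $n\ge r+\sqrt{2D}$, there is a level-$\alpha$ test whose worst-case power over $\operatorname{tr}\Gamma\ge\rho$ tends to one as $\rho\to\infty$.*
2. *There is an absolute constant $c>0$ such that, on a lattice with $n\le c\sqrt p$, every level-$\alpha$ test has worst-case power at most $\alpha$ over $\operatorname{tr}\Gamma\ge\rho$, for every $\rho$. On the square lattice this holds whenever $n<\lfloor\sqrt p/2\rfloor$.*

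*Proof sketch.* Part 1 follows from a dimension count and compactness. For part 2, strong local couplings let a lattice imitate an unrestricted covariance on order $\sqrt p$ variables. With fewer trials than variables, a change of covariance can then absorb any signal.

For example, on a $100\times100$ lattice with $r=3$, uniform detection of sufficiently strong codes is impossible with 49 trials and possible with 248. Below the threshold, some further assumption is indispensable, such as the sparsity used in [5].

The same construction shows that the rate of Theorem III.1 in regime (b) cannot be improved on lattices, where $p\le D\le4p$.

**Theorem IV.2** (Optimal rate)**.** *There is an absolute constant $c>0$ with the following property. On every lattice there is a vector $z\neq0$ such that, for every $m$ and every estimator $\widehat q$ based on $m$ noise samples,*

$$\sup_\Theta\ \mathbb P\left(\Big|\frac{\widehat q}{z^T\Theta z}-1\Big|\ge c\min\Big\{1,\frac1{\sqrt m}+\frac{\sqrt p}m\Big\}\right)\ge\frac14 .$$

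*Proof sketch.* A lattice can imitate a star with order $p$ leaves. Weak couplings to the leaves go undetected but change the precision of the hub.

## V. Whole-Brain RSA: Comparison with Searchlights

A searchlight $B$ sees the columns $X_B$, whose signal strength is the trace of $\Gamma_B=A_B\Sigma_{BB}^{-1}A_B^T$. One might expect that, when only neighboring voxels interact, a strong code must leave a noticeable trace in some searchlight. The following theorem shows otherwise, in support of the premise of [5].

**Theorem V.1** (Codes hidden from searchlights)**.** *On any lattice, for every $n\geq r$ and all $\rho,\gamma>0$, there are $A$ and a positive definite $\Theta\in\mathcal L$ such that $\operatorname{tr}\Gamma\ge\rho$, while $\operatorname{tr}\Gamma_B\le\gamma$ for every $B$ contained in an axis-parallel box with at most $\ell-1$ voxels per side.*

*Proof sketch.* Three arcs of the boundary carry large noise terms that cancel in their sum. No such box meets all three arcs.

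By Pinsker's inequality, the law of each such $X_B$ is within $\sqrt\gamma/2$ of its null law in TV. In contrast, the test of Theorem III.3 detects these codes with probability tending to one when $\rho\gg\sqrt p$ and $n\gg\sqrt{p\log p}$.

## VI. Conclusion

Under Gaussian Markov noise on a lattice, uniform whole-brain detection becomes possible at order $\sqrt p$ trials. Once $n\gg\sqrt{p\log p}$, its asymptotic minimax power equals that of an oracle. The upper bounds depend on the graph only through its number of vertices and edges, and allow arbitrarily strong correlations. The lower bounds are worst-case statements and use very strong correlations.

Two problems remain open. Our estimator evaluates the density $h$, and we do not know how to match it in polynomial time on general graphs. Also, our results concern detecting a code and measuring its similarity structure, and do not identify the voxels that carry it.

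## Appendix A: Rescaling and the Shift Bound

In this appendix $\mathcal M$ is a $D$-dimensional space of symmetric matrices, and $W$ is an $m\times p$ standard Gaussian matrix with rows $w_j^T$.

**Lemma A.1.** *If $m\ge\sqrt{2D}$, then almost surely the map $M\mapsto WM$ is injective on $\mathcal M$. Consequently, the projection of $W^TW$ onto $\mathcal M$ has a density.*

*Proof.* Extend $(w_j)$ to an infinite independent sequence, and let $\mathcal M_j=\{M\in\mathcal M:Mw_1=\dots=Mw_j=0\}$. The numbers

$$d_j=\dim\mathcal M_j-\dim\mathcal M_{j+1}=\dim(\mathcal M_jw_{j+1})$$

are almost surely constant, since ranks of polynomial matrices are. If $\mathcal M_j\ne0$, then $d_j\ge1$. By symmetry of the matrices,

$$\mathcal M_{j+1}w_{j+2}\subseteq(\mathcal M_jw_{j+2})\cap w_{j+1}^\perp .$$

The space $\mathcal M_jw_{j+2}$ has dimension $d_j$ and is independent of $w_{j+1}$. So $d_{j+1}\le d_j-1$ whenever $d_j\ge1$. If $\mathcal M_m\neq0$, it follows that $D\ge\sum_{j=0}^md_j\ge(m+1)(m+2)/2>D$, a contradiction.

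The derivative of the projection of $W^TW$ has adjoint $M\mapsto2WM$. The map is therefore a submersion almost everywhere, which gives the density. □

### Proof of Lemma III.1

*Proof.* If $\tau\ge2D$, take $\Lambda=I$, since $\sum_aN_a^TN_a$ has trace $D$. Otherwise, fix a basis $(M_a)$ and let $\Lambda$ minimize

$$\log\det\big[\operatorname{tr}(M_a\Lambda M_b)\big]_{a,b}-\tau\log\det\Lambda$$

over the compact convex set $\eta I\preceq\Lambda\preceq I$. A change of basis adds a constant to the objective, so we may assume that the $N_a$ are orthonormal at the minimizer. The gradient there is $\Delta=\sum_aM_a^2-\tau\Lambda^{-1}$.

By first-order optimality, $\Lambda$ minimizes $\langle\Delta,\cdot\rangle$ over the same set. Hence $\Lambda$ acts as $\eta$ on the positive eigenspaces of $\Delta$ and as $1$ on the negative eigenspaces. In particular the two matrices commute.

Choose orthonormal coordinates in which both are diagonal, and write $\Lambda=\operatorname{diag}(\lambda_i)$. Then

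$$\sum_aN_a^TN_a=\tau I+\Lambda^{1/2}\Delta\Lambda^{1/2}=\operatorname{diag}(v_i),\qquad\sum_iv_i=D .$$

If $\lambda_i<1$ then $v_i\ge\tau$, so there are at most $D/\tau$ such indices. If $\lambda_i>\eta$ then $v_i\le\tau$.

It remains to bound $v_i=\sum_j\sum_a(N_a)_{ji}^2$ when $\lambda_i=\eta$. Each $j$ with $\lambda_j<1$ contributes at most one, by Bessel's inequality. If $\lambda_j=1$, the symmetry of $M_a$ gives $(N_a)_{ji}^2=\eta(N_a)_{ij}^2$, so these indices contribute at most $\eta D$ in total. Thus $v_i\le D/\tau+\eta D\le\tau$. □

### Two concentration bounds

**Lemma A.2.** *Let $K(c)=\sum_{a\le D}c_aK_a$, where the $K_a$ have $p$ rows. Suppose $\|K(c)\|_F\le\|c\|$ for all $c$, and $\sum_aK_a^TK_a\preceq\sigma I$ with $\sigma\ge1$. For $\gamma>0$, with probability at least $1-De^{-\gamma^2m/(6\sigma)}$,*

$$\|WK(c)\|_F^2\ge m\|K(c)\|_F^2-\gamma m\|c\|^2\quad\text{for all }c .$$

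*Proof.* Define matrices $B_i$ by $B_ic=K(c)^Te_i$, and set $U_{ik}=B_i^TB_k$. Then $\bar U=\sum_iU_{ii}\preceq I$ and $\sum_iB_iB_i^T\preceq\sigma I$. The quadratic form $\|WK(c)\|_F^2$ is represented by a sum of $m$ independent copies $U_j$ of $U=\sum_{i,k}g_ig_kU_{ik}\succeq0$, with $g$ standard Gaussian.

Expanding $\sum(U_{ik}-U_{ki})(U_{ik}-U_{ki})^T\succeq0$ gives $\sum U_{ik}^2\preceq\sum U_{ik}U_{ki}\preceq\sigma I$. By Wick's formula,

$$\mathbb EU^2=\bar U^2+\sum U_{ik}^2+\sum U_{ik}U_{ki}\preceq3\sigma I .$$

For $t>0$ we therefore have $\log\mathbb Ee^{-tU}\preceq\mathbb Ee^{-tU}-I\preceq-t\bar U+\frac32t^2\sigma I$. The matrix Laplace transform bound [17] gives

$$\mathbb P\Big(\lambda_{\max}\big(m\bar U-\textstyle\sum_jU_j\big)\ge\gamma m\Big)\le e^{-t\gamma m}\operatorname{tr}\exp\big(tm\bar U+m\log\mathbb Ee^{-tU}\big)\le De^{-t\gamma m+3mt^2\sigma/2}.$$

Take $t=\gamma/(3\sigma)$. □

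For regime (b) we also use an inequality of Bandeira, Boedihardjo and van Handel [18]. Let $\mathbf G$ be a $d_1\times d_2$ matrix with centered jointly Gaussian entries, and let $v^2$ be the operator norm of the covariance matrix of its entries. For an absolute constant $C_0$,

$$\mathbb E\|\mathbf G\|\le C_0\Big(\|\mathbb E\mathbf G^T\mathbf G\|^{1/2}+\|\mathbb E\mathbf G\mathbf G^T\|^{1/2}+v\log^{3/2}(d_1+d_2)\Big). \tag{5}$$

### Proof of Lemma III.2

*Proof.* Write $N(c)=\sum_ac_aN_a$. Let $J$ be the map $c\mapsto WN(c)$, and let $s(W)$ be its smallest singular value. We first choose $\tau\le m$ so that, for some $\gamma>0$ depending only on $\delta$,

$$\mathbb P\big(s(W)^2\ge\gamma m\big)\ge1-\delta. \tag{6}$$

*Step 1: regime (a).* Take $\tau=\gamma m/L$, which is at least $\sqrt{2D}$ when the constant in (3) is large. By Lemma A.2, $s(W)^2\ge m/2$ except with probability $De^{-L/(24\gamma)}$. This proves (6) for small $\gamma$. Also $(m\eta)^{-1}\le1/m+2D/(m\tau)\le C\varepsilon^2$.

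*Step 2: regime (b).* If $m>DL$, the two values of $\varepsilon$ in (3) differ by at most a factor of two, and Step 1 applies. Otherwise, take $\tau=\gamma m$ and $\sigma=\gamma^3m/L^3$, with $\gamma$ small. When the constant in (3) is large we have $\tau\ge\sqrt{2D}$, $1\le\sigma\le\tau$ and $3D/\sigma\le m/16$. Again $(m\eta)^{-1}\le C\varepsilon^2$.

The matrices $V=\sum N_a^TN_a$ and $V'=\sum N_aN_a^T$ both have trace $D$. Let $P$ project onto the sum of the range of $I-\Lambda$ and the eigenspaces of $V$ and $V'$ with eigenvalues above $\sigma$. Put $Q=I-P$. Then

$$\operatorname{rank}P\le m/16,\qquad\Lambda Q=Q,\qquad QVQ\preceq\sigma I,\qquad QV'Q\preceq\sigma I .$$

We claim that each of the following holds for all $N=N(c)$ with $\|c\|=1$, with probability at least $1-\delta/3$:

$$\|WNQ\|_F^2\ge m\big(\|NQ\|_F^2-\gamma\big),\tag{7}$$

$$\|WPN\|_F\ge\tfrac12\sqrt m\,\|PN\|_F,\tag{8}$$

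$$\|WQN\|_F^2\le C_1m\big(\|QN\|_F^2+\gamma\big).\tag{9}$$

Here $C_1$ depends on $\delta$ but not on $\gamma$.

Inequality (7) is Lemma A.2 for $K_a=N_aQ$, and fails with probability at most $De^{-L^3/(6\gamma)}$. Inequality (8) is the standard bound on the smallest singular value of a Gaussian matrix, and fails with probability at most $e^{-m/32}$.

For (9), let $(c_a)$ be an orthonormal basis for the quadratic form $\|QN(c)\|_F^2+\gamma\|c\|^2$, and put $N_a'=QN(c_a)$. Since $\sum c_ac_a^T\preceq I/\gamma$,

$$\sum_aN_a'^TN_a'\preceq(\tau/\gamma)I=mI,\qquad\sum_aN_a'N_a'^T\preceq(\sigma/\gamma)I .$$

Let $\mathbf G$ have columns $\operatorname{vec}(WN_a')$. Then $\|\mathbb E\mathbf G^T\mathbf G\|\le m$ and $\|\mathbb E\mathbf G\mathbf G^T\|\le m$, while $v^2=\|\sum_aN_a'N_a'^T\|\le m/L^3$. Since $p\le D$ and $m\le DL$, we have $\log(mp+D)=O(L)$. So (5) bounds $\mathbb E\|\mathbf G\|$ by an absolute multiple of $\sqrt m$, and Markov's inequality gives (9).

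Now write $N=M\Lambda^{1/2}$. The symmetry of $M$ gives

$$\|QN\|_F\le\|QM\|_F=\|MQ\|_F=\|NQ\|_F .$$

If $\|NQ\|_F^2\ge2\gamma$, then (7) gives $\|WN\|_F^2\ge\gamma m$. Otherwise (8) and (9) give

$$\|WN\|_F\ge\sqrt m\Big(\tfrac12\sqrt{1-2\gamma}-\sqrt{3C_1\gamma}\Big)\ge\sqrt{\gamma m}$$

for small $\gamma$. This proves (6).

*Step 3: a vector field.* Fix $d$. Where $s=s(W)>0$, define

$$c=(J^TJ)^{-1}d,\qquad K=Jc,\qquad u=\tfrac12K\Lambda^{1/2}.$$

The derivative of $F_a$ in the direction $u$ is $2\langle WM_a,u\rangle=\langle WN_a,K\rangle=d_a$. Moreover $\|c\|\le\|d\|/s^2$ and $\|K\|_F\le\|d\|/s$. Differentiating $K$ in a direction $\dot W$ gives

$$\dot K=\big(I-J(J^TJ)^{-1}J^T\big)\dot Jc-J(J^TJ)^{-1}\dot J^TK .$$

The two terms are orthogonal. As $\dot W$ runs over an orthonormal basis,

$$\sum\|\dot Jc\|_F^2=m\|c\|^2,\qquad\sum\|\dot J^TK\|^2=\sum_a\|KN_a^T\|_F^2\le\tau\|K\|_F^2 .$$

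Therefore $\|u\|_F\le\|d\|/s$ and $\|\nabla u\|_F^2\le(m+\tau)\|d\|^2/s^4$.

*Step 4: integration by parts.* Let $s_0=\sqrt{\gamma m}/2$ and $\chi=\min\{1,(s/s_0-1)_+\}$. The function $s$ is 1-Lipschitz in $W$. Hence $\chi u$, extended by zero, is a bounded Lipschitz field with

$$\|\chi u\|_F^2+\|\nabla(\chi u)\|_F^2\le C\|d\|^2/m .$$

Its Gaussian divergence $\zeta=\langle W,\chi u\rangle-\operatorname{div}(\chi u)$ satisfies $\mathbb E\zeta^2\le\mathbb E\|\chi u\|_F^2+\mathbb E\|\nabla(\chi u)\|_F^2$ [19, Sec. 1.3]. For smooth $\varphi:\mathbb R^D\to[0,1]$ with bounded gradient,

$$\frac{\partial}{\partial t}\mathbb E[\chi\,\varphi(F+td)]=\mathbb E\big\langle\nabla_W[\varphi(F+td)],\chi u\big\rangle=\mathbb E[\varphi(F+td)\zeta].$$

Integrating over $t\in[0,1]$ and using (6), we obtain

$$|\mathbb E\varphi(F+d)-\mathbb E\varphi(F)|\le\mathbb E(1-\chi)+\mathbb E|\zeta|\le\delta+C\|d\|/\sqrt m .$$

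The supremum over $\varphi$ is the TV distance. □

## Appendix B: Estimation and Detection Guarantees

We prove Theorems III.1 and III.2 with failure probability a constant multiple of $\delta$, which suffices after rescaling $\delta$.

Given a symmetric $H$, a number $b$, and $\omega\in(0,\frac12]$, set

$$\kappa=2+2\log(1+1/\delta),\qquad k=\kappa/\omega .$$

Call a grid point $t\in\{(1+\omega)^j:j\in\mathbb Z\}$ *accepted* if $e^{tb/2}\Psi(tH)\ge e^{-k/2}$. The *shift estimator* of $y=\langle\Theta,H\rangle-b$ is $\widehat y=k/\widehat t$, where $\widehat t$ is the largest accepted point. We set $\widehat y=0$ if there is no largest one.

**Lemma B.1.** *Suppose $y>0$ and $\mathrm{TV}(T,T+t\Pi H)\le2\delta$ for $0\le t\le k/y$. Then $|\widehat y-y|\le4\omega y$ with probability at least $1-5\delta$.*

*Proof.* Let $\psi_t=f_\Theta(T-t\Pi H)/f_\Theta(T)$. By (4), $t$ is accepted exactly when $\psi_t\ge e^{(ty-k)/2}$. We have $\mathbb E\psi_t\le1$ for every $t$, and $\mathbb E(1-\psi_t)_+=\mathrm{TV}(T,T+t\Pi H)$.

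The largest grid point $t_0\le(k-2)/y$ is accepted if $\psi_{t_0}\ge\frac12$. This fails with probability at most $4\delta$.

The $j$th grid point in $[(k+\kappa)/y,\infty)$ has $ty-k\ge j\kappa$. By Markov's inequality, the probability that any of these points is accepted is at most $\sum_{j\ge1}e^{-j\kappa/2}\le\delta$.

Outside these events, $(k-2)/(1+\omega)\le\widehat ty\le k(1+\omega)$. Since $2/k\le\omega$, the ratio $\widehat y/y$ lies between $1/(1+\omega)$ and $(1+\omega)/(1-\omega)$. □

For $\omega>\frac12$ we set $\widehat y=0$, and the conclusion holds trivially.

To verify the hypothesis of Lemma B.1, apply Lemma III.2 to $W=R\Theta^{1/2}$ and $\mathcal M=\Sigma^{1/2}\mathcal L\Sigma^{1/2}$. The vector $F$ is an invertible linear image of $T$. With $H_0=\Theta^{1/2}H\Theta^{1/2}$, this gives

$$\mathrm{TV}(T,T+t\Pi H)\le\delta+\frac{Ct}{\sqrt m}\Big(\sum_a\langle M_a,H_0\rangle^2\Big)^{1/2}. \tag{10}$$

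Since $\langle M_a,H_0\rangle=\langle N_a,H_0\Lambda^{-1/2}\rangle$, Bessel's inequality gives

$$\sum_a\langle M_a,H_0\rangle^2\le\|H_0\|_F^2/\eta. \tag{11}$$

### Proof of Theorem III.1

*Proof.* Assume $z\ne0$, and take $H=zz^T$ and $b=0$. Then $\|H_0\|_F=z^T\Theta z=y$. For $t\le k/y$, the right side of (10) is at most $\delta+Ck\varepsilon$, by (11). This is at most $2\delta$ if $\omega$ is a sufficiently large constant multiple of $\varepsilon$. Apply Lemma B.1. □

### Proof of Theorem III.2

*Proof.* Fix a unit vector $e\in\mathbb R^r$. Put $z=Z^Te$, $\theta=e^T\Gamma e$ and $\widetilde\theta=e^T\widetilde\Gamma e$. Then $z_0=\Theta^{1/2}z\sim N(\mu,I)$ with $\|\mu\|^2=\theta$. The variable $\widetilde\theta=\|z_0\|^2-p$ has mean $\theta$ and variance $2p+4\theta$.

Take $H=zz^T$ and $b=p-C_2\sqrt D$ with $C_2=8/\delta$, so that $y=\widetilde\theta+C_2\sqrt D$. By Chebyshev's inequality, with probability at least $1-\delta$,

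$$\tfrac12(\theta+C_2\sqrt D)\le y\le\tfrac32(\theta+C_2\sqrt D). \tag{12}$$

Next,

$$\mathbb E(z_0^TM_az_0)^2=\langle M_a,\mu\mu^T+I\rangle^2+2\|M_a\|_F^2+4\|M_a\mu\|^2 .$$

Lemma III.1 gives $\sum_a\|M_a\|_F^2\le D/\eta$ and $\|\sum_aM_a^2\|\le\min\{\tau,D\}/\eta\le2D$. Combining these bounds with (11),

$$\frac1m\,\mathbb E\sum_a(z_0^TM_az_0)^2\le\frac{2\theta^2+4D}{m\eta}+\frac{8D\theta}m\le C\varepsilon(\theta+\sqrt D)^2 .$$

The last step uses $\sqrt D/m\le\varepsilon\le2$. By Markov's inequality, the same bound holds without the expectation with probability $1-\delta$, after enlarging $C$.

Condition on a value of $z$ satisfying this bound and (12), recalling that $z$ is independent of $T$. For $t\le k/y$, the right side of (10) is at most $\delta+Ck\sqrt\varepsilon$. Apply Lemma B.1 with $\omega$ a large constant multiple of $\sqrt\varepsilon$. It shows that $\widehat y-C_2\sqrt D$ is within $C\sqrt\varepsilon(\theta+\sqrt D)$ of $\widetilde\theta$.

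Do this for $e=e_i$ and $e=(e_i+e_j)/\sqrt2$ with $i<j$, and define $\widehat\Gamma$ by polarization. A union bound completes the proof. □

### Proof of Theorem III.3

*Proof.* In regime (a) we have $\varepsilon\to0$. Let $\delta\to0$ slowly enough that (3) still holds and $C\sqrt\varepsilon\to0$. With $\theta=\operatorname{tr}\Gamma$, Theorem III.2 gives

$$\operatorname{tr}\widehat\Gamma=\operatorname{tr}\widetilde\Gamma+o_P(\theta+\sqrt p)$$

uniformly in $(A,\Theta)$. Reject when $\operatorname{tr}\widehat\Gamma>z_\alpha\sqrt{2rp}$.

The variable $\operatorname{tr}\widetilde\Gamma+rp$ is chi-squared with $rp$ degrees of freedom and noncentrality $\theta$. Along any sequence with $\theta/\sqrt{2rp}\to s'\in[0,\infty]$, the rejection probability therefore tends to $\Phi(s'-z_\alpha)$. Passing to subsequences gives the uniform claims.

If $\Theta$ is known, give $A\Theta^{1/2}$ the uniform prior on the sphere $\theta=s\sqrt{2rp}$. The likelihood ratio is increasing in $\operatorname{tr}\widetilde\Gamma$, so the Neyman–Pearson lemma gives the matching bound. □

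### Proof of Theorem IV.1, part 1

*Proof.* Reject for large values of

$$\Omega=\sup\big\{\langle M,Z^TZ\rangle/\langle M,R^TR\rangle:\ M\in\mathcal L,\ M\succeq0,\ M\ne0\big\}.$$

After whitening, $\mathcal L$ becomes a $D$-dimensional space $\mathcal M$ containing $I$, and $(Z,R)$ becomes $(Z_0,W)$. Let $s(\mathcal M,W)$ be the minimum of $\|WM\|_F$ over $M\in\mathcal M$ with $\|M\|_F=1$. If $M\in\mathcal M$ is positive semidefinite with trace one, then

$$\langle M,W^TW\rangle\ge\|WM\|_F^2\ge s(\mathcal M,W)^2/p .$$

Hence $\|Z_0\|_F^2/\|W\|_F^2\le\Omega\le p\|Z_0\|_F^2/s(\mathcal M,W)^2$.

The function $s$ is continuous in $\mathcal M$, and is almost surely positive for each $\mathcal M$ by Lemma A.1. Thus $\mathbb P(s(\mathcal M_j,W)\le t_j)\to0$ whenever $\mathcal M_j\to\mathcal M$ and $t_j\to0$. By compactness of the Grassmannian, $\sup_{\mathcal M}\mathbb P(s(\mathcal M,W)\le t)\to0$ as $t\to0$.

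The upper bound on $\Omega$ now provides a finite threshold with level $\alpha$ for every $\Theta$. The lower bound shows that the power tends to one uniformly as $\operatorname{tr}\Gamma\to\infty$. □

## Appendix C: Lower Bounds

Say that a space $\mathcal L$ of symmetric matrices *contracts to* a space $\mathcal K$ if there are a positive semidefinite $M\in\mathcal L$ and a matrix $U$, whose columns are a basis of $\ker M$, such that $U^T\mathcal LU\supseteq\mathcal K$. This device comes from the work of Colin de Verdière [20]. Graph minors are used to transfer hard instances of sparse regression in [21].

**Lemma C.1.** *Suppose $\mathcal L$ contracts to $\mathcal K$. Let $\mathcal C\subset\mathcal K$ be a compact set of positive definite matrices, and let $\gamma>0$. There are a continuous map $K\mapsto\Theta(K)$ from $\mathcal C$ to positive definite elements of $\mathcal L$, and a Gaussian vector $\zeta$ whose law does not depend on $K$, such that*

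$$U^T\Theta(K)U=K,\qquad\mathrm{TV}\big(N(Ua,\Theta(K)^{-1}),\ U\xi+\zeta\big)\le\gamma$$

*for all $K\in\mathcal C$ and all $a$. Here $\xi\sim N(a,K^{-1})$ is independent of $\zeta$.*

*Proof.* Choose a linear map $K\mapsto N(K)\in\mathcal L$ with $U^TN(K)U=K$, and set $\Theta(K)=tM+N(K)$. Let the columns of $U'$ be a basis of the range of $M$ with $U'^TMU'=I$. In the coordinates $x=U\xi+t^{-1/2}U'g$, the form $\Theta(K)$ converges to $\operatorname{diag}(K,I)$ as $t\to\infty$, uniformly on $\mathcal C$. Take $t$ large and $\zeta=t^{-1/2}U'g$ with $g$ standard Gaussian. Translation by $Ua$ does not change the TV distance. □

Since $(Ua)^T\Theta(K)(Ua)=a^TKa$, the lemma preserves signal strength. A procedure for $\mathcal L$ can be applied to data from $\mathcal K$ by mapping each row $\xi$ to $U\xi+\zeta$, with independent copies of $\zeta$. Any lower bound for $\mathcal K$ that uses a compact set of precision matrices therefore transfers to $\mathcal L$, with arbitrarily small loss in probability. The transfer can be repeated, because $\Theta(\mathcal C)$ is compact. We use three constructions.

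*Minors.* Let $G'$ be a minor of $G$, represented by disjoint connected branch sets. Let $x^TMx$ be the sum of $(x_u-x_v)^2$ over edges inside branch sets, plus the sum of $x_v^2$ over vertices in no branch set. Take the indicators of the branch sets as the columns of $U$. Then the space of $G$ contracts to that of $G'$.

*The square lattice.* Following [20], consider the triangular mesh on $\{(i,j):1\le i\le j\le k\}$, in which $(i,j)$, $(i,j-1)$ and $(i+1,j)$ form a triangle whenever $i<j$. Put

$$x^TMx=\sum_{i<j}(x_{ij}-x_{i,j-1}-x_{i+1,j})^2 .$$

The kernel is parametrized by $\xi_i=x_{ii}$, with $x_{ij}=\sum_l\binom{j-i}l\xi_{i+l}$. For $i<j$, the form $x_{ij}^2$ equals $2\xi_i\xi_j$ plus products whose indices are closer together. By induction on $j-i$, the $x_{ij}^2$ span all quadratic forms in $\xi$. So the space of the mesh contracts to all symmetric $k\times k$ matrices.

The mesh is a minor of the $k\times2k$ grid, with branch sets $\{(i,2j-i),(i,2j-i+1)\}$. On the square lattice we may therefore take $k=\lfloor\ell/2\rfloor$.

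*The cubic lattice.* This lattice has a complete minor of order $\ell^{3/2}$, up to a constant (see [22]). We include a construction. For large $\ell$, let $u=\lfloor\sqrt{\ell/2}\rfloor$ and $v=\lfloor(\ell-u-2)/2\rfloor$. The integer box $[-u,2v+1]^2\times[0,2u^2-1]$ fits in the lattice. Put $z(s,t)=2((s-1)u+t-1)$ for $1\le s,t\le u$.

For $1\le s\le u$ and $1\le i\le v$, let the branch set $(s,i)$ consist of the lines

$$(\ast,2i,z(s,t)),\quad(2i,\ast,z(t,s)+1)\quad(1\le t\le u),\qquad(-s,2i+1,\ast),\quad(2i+1,-s,\ast),$$

where $\ast$ marks the free coordinate. Signs and parities show that different branch sets are disjoint. The third line connects the lines of the first kind, and the fourth connects those of the second kind. The points $(2j,2i,z(s,t))$ and $(2j,2i,z(s,t)+1)$ are adjacent and lie in the sets $(s,i)$ and $(t,j)$. Hence each set is connected and any two sets touch. This gives a complete minor with $k=uv\ge c\sqrt p$ vertices.

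### Proof of Theorem IV.1, part 2

*Proof.* Decreasing $c$ makes the claim vacuous for small lattices. By the constructions above, it suffices to treat an unrestricted $k\times k$ precision matrix with $k>n$. Define

$$\xi^TK_\beta\xi=\sum_{i<k}\xi_i^2+\Big(\xi_k-\sum_{i<k}\beta_i\xi_i\Big)^2,$$

and draw $\beta$ uniformly from a ball of radius $b$ in $\mathbb R^{k-1}$. Under the alternative, let the mean matrix be $\sqrt\rho\,ye_k^T$, where $y$ is the first column of $Y$. Then $\operatorname{tr}\Gamma=\rho$ for every $\beta$.

Under both hypotheses, the first $k-1$ columns form a standard Gaussian matrix $\Xi$ that is independent of $\beta$ and has rank $n$ almost surely. With $g$ an independent standard Gaussian vector, the last column is

$$\Xi\beta+g\ \text{ under the null},\qquad\Xi(\beta+\sqrt\rho\,\Xi^+y)+g\ \text{ under the alternative}.$$

For fixed $\Xi$, the TV distance between $\beta$ and its translate tends to zero as $b\to\infty$. By dominated convergence, so does the distance between the two mixtures. For each $b$ the precision matrices form a compact set, so Lemma C.1 applies. □

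### Proof of Theorem IV.2

*Proof.* Take as a hub all vertices with odd first coordinate, together with one line in the first coordinate direction. This set is connected. The remaining $k\ge p/6$ vertices are all adjacent to it, so the lattice has a star minor with $k$ leaves. Let $z$ be the indicator of the hub. By Lemma C.1, it suffices to prove the bound on the star, with probability $1/3$, for estimating the hub entry $K_{00}$.

We compare $K=I$ with two alternatives, where $c_0$ is a small absolute constant.

First, change $K_{00}$ to $1+\Delta$ with $\Delta=c_0/\sqrt m$. The Kullback–Leibler divergence of the samples is $O(c_0^2)$.

Second, take

$$\xi^TK\xi=\xi_0^2+\sum_{i=1}^k(\xi_i-\beta_i\xi_0)^2$$

with independent uniform signs $\beta_i=\pm b$. Then $K_{00}=1+\Delta$, where we choose $\Delta=kb^2=c_0\min\{1,\sqrt k/m\}$. The hub column $g\in\mathbb R^m$ has the same law under both hypotheses. Given $g$, the usual second-moment calculation [23] shows that the chi-squared divergence is

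$$\cosh(b^2\|g\|^2)^k-1\le\exp\big(c_0^2\|g\|^4/(2m^2)\big)-1 .$$

Also $\mathbb P(\|g\|^2>10m)\le1/10$.

For small $c_0$, both comparisons therefore have TV distance at most $1/3$. No number has relative error below $\Delta/3$ for both $1$ and $1+\Delta$. So in each comparison, every estimator has relative error at least $\Delta/3$ with probability at least $1/3$ under some $K$. Use the comparison with the larger $\Delta$. □

### Proof of Theorem V.1

*Proof.* Work in the square lattice, or in one face of the cubic lattice. Split the boundary cycle into the left column, the rest of the bottom row, and the remaining arc. These are the branch sets of a triangle minor. A box that meets all three must contain $\ell$ voxels along some side.

Apply Lemma C.1 with $K=\mathbf 1\mathbf 1^T+(\gamma/\rho)I_3$. Let $a=\sqrt\rho\,(1,1,1)^T/3$, and let $A$ have first row $(Ua)^T$ and all other rows zero. Then $\operatorname{tr}\Gamma=a^TKa\ge\rho$. By the Schur complement formula,

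$$\operatorname{tr}\Gamma_B=\min\{x^T\Theta x:\ x_B=(Ua)_B\}.$$

Suppose that $B$ misses the third branch set, the other cases being symmetric. Then $x=Ua'$ is feasible, with $a'=\sqrt\rho\,(1,1,-2)^T/3$. Hence $\operatorname{tr}\Gamma_B\le a'^TKa'=2\gamma/3$. □
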